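# Outer Approximation can require $2^{n-o(n)}$ inequalities in every lifting of the continuous relaxation

Claude

*Autonomous unpublished manuscript*

Hijazi, Bonami and Ouorou showed that outer approximation needs $2^n$ linearization points on a ball in $n$ binary variables, and that an extended formulation reduces this number to two. We show that no extended formulation has such an effect in general. We give an explicit smooth convex constraint with no integer solution, in $n$ integer variables bounded by $-1$ and $2$. For this constraint, every polyhedron whose projection contains the continuous relaxation and no integer point has at least $2^{n-O(n^{2/3})}$ inequalities, however many continuous variables are added. Since $2^n$ inequalities always suffice, the leading term of the exponent is optimal. The bound extends to second-order cone approximations. We also prove, non-constructively, that some separable constraint with $n$ terms needs at least $\lfloor 2^{n/2}\rfloor-n$ inequalities. If the variables are binary, these bounds apply to approximations that are valid for the nonlinear constraint alone, and this restriction cannot be dropped.

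Key words: Mixed-Integer Nonlinear Programming, Outer Approximation, Extended Formulations.

## 1 Introduction

The outer approximation method of Duran and Grossmann (1986) solves a convex Mixed-Integer NonLinear Program (MINLP) through a sequence of mixed-integer linear relaxations. It stops only when one of them is strong enough to settle the problem. The size of the smallest such relaxation therefore bounds its work from below.

In this paper, we study that size for feasibility problems of the form

$$g(p)\le 0,\qquad p\in X\cap\mathbb Z^n, \tag{P}$$

where $g:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable, and $X$ is a bounded box. We call $C=\{p\in X: g(p)\le0\}$ the continuous relaxation. The function $g$ is *convex separable* if it is a sum of univariate convex functions of affine forms.

Hijazi et al. (2014, Theorem 2.2) found a ball for which $2^n$ linearization points are needed to prove that (P) is infeasible. Their bound concerns cuts in the original space. Building on Tawarmalani and Sahinidis (2005), they also showed that two points suffice once each square has its own auxiliary variable. This remedy was carried over to second-order cones by Vielma et al. (2017) and to general conic models by Lubin et al. (2018). It leaves open whether the exponential bound is only an effect of the formulation.

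We show that it is not. For an explicit function $g$ and $X=[-1,2]^n$, every polyhedral relaxation of $C$ that proves infeasibility has at least $2^{n-O(n^{2/3})}$ inequalities, whatever continuous variables are added (Theorem 3.8). The same holds for second-order cone relaxations (Theorem 5.1). Compared with the theorem of Hijazi et al., we lose a lower-order term in the exponent, and the constraint is no longer quadratic. In the separable class, we prove that a small, non-explicit perturbation of their ball needs at least $\lfloor2^{n/2}\rfloor-n$ inequalities in every extended space (Theorem 4.1). All these results concern relaxations that contain $C$. They do not cover cuts derived from integrality or auxiliary integer variables.

The other lower bounds that we know of answer different questions.

- The oracle bounds of Basu et al. (2025) contain a factor $2^n$, but they hide the function from the algorithm. They do not apply to a reformulation built from a formula.
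- Lubin et al. (2018) give a conic instance on which no polyhedral outer approximation suffices. There the assumptions for finite convergence fail, whereas (P) can always be settled by finitely many cuts.
- Exponential extension complexity is known for random and for explicit 0/1 polytopes (Rothvoß, 2013; Pelleriti and Pokutta, 2026), and some spectrahedra have no small polyhedral approximation (Braun et al., 2015). These results require accuracy for a whole family of objectives. Excluding integer points can be far easier, as Proposition 2.1(ii) shows.
- The closest model is that of Hrubeš and Talebanfard (2023), who study lifted polytopes with a prescribed set of 0/1 points. They prove a non-explicit lower bound of $2^{(1-o(1))n/3}$ and an upper bound of $O(2^{n/2})$. Their polytopes need not contain a given continuous relaxation.

Our approach is to make the shape of the ball depend on a few more integer variables. A cut that removes a vertex of the cube is then forced to be almost tangent. Elsewhere in $C$, the slacks of these cuts reproduce squares of affine functions on a grid, and we show that these squares have no small nonnegative factorization.

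Section 2 defines the model. Section 3 presents the example and proves the main bound. Section 4 treats separable constraints, and Section 5 second-order cone approximations.

Throughout, $\rho=(\frac12,\dots,\frac12)$, and $\hat x=(1,x)$ for a vector $x$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\langle\cdot,\cdot\rangle$ the trace inner product.

## 2 Lifted Outer Approximation

A *lifted outer approximation* of $C$ is a polyhedron $Q$ in variables $(p,y)$ whose projection on $p$ contains $C$. The vector $y$ may have any dimension, and the coefficients may be any real numbers. The *size* of $Q$ is its number of inequalities; equations are not counted. We call $Q$ a *certificate* if its projection contains no integer point.

Suppose that outer approximation is applied to a convex extended formulation of $C$ with $s$ constraints and continuous auxiliary variables. With a set $\mathcal P$ of linearization points, the master problem is defined by a lifted outer approximation of size at most $s(|\mathcal P|+1)$. The master problem is infeasible only if this polyhedron is a certificate. A lower bound on certificates therefore applies to all such formulations and all choices of linearization points.

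Two upper bounds limit what can be proved.

**Proposition 2.1.** *Suppose that (P) is infeasible.*

*(i) There is a certificate of size at most $2^n$, made of bounds and of linearizations of $g$.*

*(ii) If $X=[0,1]^n$, there is a certificate of size $2n+1$.*

*Proof.* (i) The bounds, together with the linearizations of $g$ at all points of $X\cap\mathbb Z^n$, have no integer solution. By the theorem of Doignon (1973), a finite system of linear inequalities with no solution in $\mathbb Z^n$ has a subsystem of at most $2^n$ inequalities with no solution in $\mathbb Z^n$.

(ii) By compactness, there is $\delta>0$ such that $\sum_j\min(p_j,1-p_j)\ge\delta$ on $C$. This sum is nonpositive on $\mathbb Z^n$. Take the inequalities $y_j\le p_j$, $y_j\le1-p_j$ and $\sum_jy_j\ge\delta$. $\square$

The system in (ii) is essentially the one with which Hijazi et al. settle their example. It explains why we take $X=[-1,2]^n$. Our proofs will only use that the projection of $Q$ misses $\{0,1\}^n$. They thus also apply to binary variables when the reformulation and the cuts are valid for the nonlinear constraint alone, as the cuts of Hijazi et al. are valid for their ball.

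## 3 The new example

Fix integers $k,\beta\ge1$ and set

$$M=2^\beta,\qquad m=k\beta,\qquad R=kM,\qquad L=64R^5,\qquad q=RL=64R^6 .$$

Note that $2\le m+1\le R$ and $q\ge1024m^2$. Let $\Omega_j=\{0,\dots,M-1\}^j$ and $J=[-2,q-2)$.

### 3.1 A Ball of Variable Shape

For $x\in\mathbb R^m$, define $w(x)\in\mathbb R^k$ by

$$w_j(x)=\sum_{i=1}^\beta2^{i-1}x_{(j-1)\beta+i}.$$

This map is a bijection from $\{0,1\}^m$ to $\Omega_k$. Let $W$ be the matrix such that $W\hat x=(1,w(x))$. Its rows are orthogonal and have norm at most $M$, so $\|W\|\le R$. Also, $\|\hat w\|^2\le R^2$ for $w\in\Omega_k$. Finally, let

$$A(x)=\begin{pmatrix}\sum_jx_j&-x^T\\-x&I\end{pmatrix}.$$

The condition $A(x)\succeq0$ describes the ball circumscribed about the unit cube.

**Example 1** *A constraint that resists lifting*

The variables are $x\in\mathbb Z^m$ and the $\binom{k+2}2$ independent entries of a symmetric integer matrix $Z$ of order $k+1$. All are bounded by $-1$ and $2$. The constraint is

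$$g(x,Z)=\operatorname{tr}\exp\!\big(-q^9A(x)-q^{12}W^TZW\big)+\|Z\|_F^2-\frac1q\le0. \tag{1}$$

Each coefficient has $O(\beta+\log k)$ bits. To simplify the scaling, we write $[x,Y]$ for the point $(x,q^{-3}Y)$, and we put $H(x,Y)=A(x)+W^TYW$.

**Lemma 3.1.** *The function $g$ is convex and real-analytic, and $g\ge1-1/q$ at every integer point. If*

$$x\in[-1,2]^m,\qquad\|Y\|_F\le16mq^2,\qquad H(x,Y)\succeq q^{-8}I, \tag{2}$$

*then $[x,Y]\in C$ and $g([x,Y])<0$.*

*Proof.* The function $\operatorname{tr}\exp$ is analytic. It is convex because it is a symmetric convex function of the eigenvalues (Davis, 1957).

Consider an integer point. If $Z\ne0$, then $\|Z\|_F^2\ge1$. If $Z=0$, then $\hat x^TA(x)\hat x=\sum_j(x_j-x_j^2)\le0$. Hence $A(x)$ has a nonpositive eigenvalue, and the trace in (1) is at least $1$.

Under (2), the trace is at most $(m+1)e^{-q}<1/(2q)$, and $\|Z\|_F^2\le256m^2/q^2\le1/(4q)$. So $g<0$, and the bounds on $Z$ hold. $\square$

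### 3.2 Forced Cuts

We first find points of $C$ close to each vertex of the cube. Put $\tau=q^{-4}$ and $\eta=1/(32q^2)$.

**Lemma 3.2.** *Let $v\in\{0,1\}^m$ and $w=w(v)$. Let $Y$ be symmetric with $\|Y\|_F\le1$, and let*

$$s=\frac{2\tau}m\big(\eta-\hat w^TY\hat w\big).$$

*Then $|s|<1$, and the pair $(v+s(\rho-v),\tau Y)$ satisfies (2).*

*Proof.* We have $|s|\le3\tau R^2<1$, so the first two conditions of (2) hold. Since $A$ is affine, the third reads $A(v)+B\succeq0$, where

$$B=s\big(A(\rho)-A(v)\big)+\tau W^TYW-\tau^2I .$$

From $\|A(\rho)-A(v)\|\le(m+\sqrt m)/2\le R$, we get

$$\|B\|\le3\tau R^3+\tau R^2+\tau^2\le4\tau R^3\le\tfrac12 .$$

Moreover, $\hat v^TA(v)\hat v=0$, $\hat v^TA(\rho)\hat v=m/2$ and $\|\hat v\|^2\le R$. Since $\eta/\tau=128R^{12}$,

$$\hat v^TB\hat v\ge\tau\eta-\tau^2R\ge32\tau^2R^7\ge2\|B\|^2\|\hat v\|^2 .$$

Every vector can be written as $\xi=\xi_0\hat v+(0,d)$, and then $\xi^TA(v)\xi=\|d\|^2$. Therefore

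$$\xi^T(A(v)+B)\xi\ge\tfrac12\|d\|^2-2|\xi_0|\,\|B\|\,\|\hat v\|\,\|d\|+2\xi_0^2\|B\|^2\|\hat v\|^2\ge0.\qquad\square$$

Apply the lemma with $Y=0$ to two opposite vertices and take the average. This gives $A(\rho)\succeq q^{-8}I$. By Lemma 3.1, $[\rho,0]$ is an interior point of $C$.

For $a\in[0,L]^k$ and $b\in J$, let $u=(-b,a)$ and

$$p_{a,b}=[\rho,\;8m\,uu^T].$$

Since $\|u\|^2\le2q^2$ and $uu^T\succeq0$, Lemma 3.1 also gives $p_{a,b}\in C$. The next lemma shows that the slack of a cut at these points is almost determined by the vertex that it removes.

**Lemma 3.3.** *Let $v\in\{0,1\}^m$. Let $\ell$ be a nonconstant affine function with $\ell\ge0$ on $C$ and $\ell([v,0])\le0$. Then some positive multiple $\ell_v$ of $\ell$ satisfies*

$$\big|\ell_v(p_{a,b})-(a^Tw(v)-b)^2\big|\le\tfrac18\qquad\forall a\in[0,L]^k,\ \forall b\in J .$$

*Proof.* The function $\ell$ is positive at the interior point $[\rho,0]$, so we may assume that $\ell([\rho,0])=m/2$. Write $\ell([x,Y])=\ell([x,0])+\langle G,Y\rangle$ with $G$ symmetric, and let $w=w(v)$. Evaluating $\ell$ at the point of Lemma 3.2 gives

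$$0\le(1-s)\,\ell([v,0])+\frac{sm}2+\tau\langle G,Y\rangle\le\tau\big(\eta+\langle G-\hat w\hat w^T,Y\rangle\big).$$

This holds for every symmetric $Y$ with $\|Y\|_F\le1$, so $\|G-\hat w\hat w^T\|_F\le\eta$.

Take $\ell_v=\ell/(8m)$. Then $\ell_v(p_{a,b})=\frac1{16}+u^TGu$. The term $u^TGu$ differs from $(u^T\hat w)^2=(a^Tw-b)^2$ by at most $2q^2\eta=\frac1{16}$. $\square$

### 3.3 Squares on a Grid

We now bound the number of nonnegative functions on $\Omega_k$ that are needed to generate these squares. Squares of affine functions on $\{0,1\}^k$ underlie the bounds of Fiorini et al. (2015) and Kaibel and Weltge (2015). Our example spends about $k^2/2$ variables on $Z$, so we need a bound close to $M^k$ when $M$ is large. We use a signed weighting of the entries, as in the hyperplane separation method (see Rothvoß, 2017). The weighting compares the mass of a function near the hyperplane $a^Tw=b+1$ with its mass near $a^Tw=b$.

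Let $\mathbb T=\mathbb R/q\mathbb Z$, with Lebesgue measure of total mass $q$. Let $\kappa$ be the indicator of $[-\frac12,\frac12]$ on $\mathbb T$. For $0\le j\le k$, $\phi:\Omega_j\to\mathbb R_+$ and $a\in[0,L]^j$, define

$$F_a\phi(b)=\sum_{w\in\Omega_j}\phi(w)\,\kappa(b-a^Tw),\qquad \Delta_a\phi(b)=\max\{F_a\phi(b+1)-2F_a\phi(b),\,0\}.$$

Norms on $\Omega_j$ use counting measure. Expectations are over $a$ uniform in $[0,L]^j$. We write $e(t)=\exp(2\pi\mathrm it)$.

The first lemma controls low frequencies, by the classical device of removing neighborhoods of the roots.

**Lemma 3.4.** *Let $T$ be a trigonometric polynomial on $\mathbb T$ of degree at most $D\ge1$. The set $\{b:|T(b+1)|>2|T(b)|\}$ has measure at most $64D^2$.*

*Proof.* We may assume that $T\neq0$. With $z(b)=e(b/q)$, we have $|T(b)|=c\prod_i|z(b)-\zeta_i|$ for at most $2D$ complex numbers $\zeta_i$. Also, $|z(b+1)-z(b)|\le2\pi/q$. If $|z(b)-\zeta_i|\ge8\pi D/q$ for all $i$, then

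$$|T(b+1)|\le\Big(1+\frac1{4D}\Big)^{2D}|T(b)|\le2|T(b)|.$$

Since $|z(b)-z(b')|\ge4\operatorname{dist}(b,b')/q$, two points that violate the condition for the same $i$ are within distance $4\pi D$. Each root thus excludes a set of measure at most $8\pi D$. The total is at most $16\pi D^2\le 64D^2$. $\square$

The second lemma controls high frequencies.

**Lemma 3.5.** *Let $h_a$ be the part of the Fourier series of $F_a\phi$ with frequencies $|\nu|>R^2$. Then $\mathbb E\|h_a\|_2^2\le2\|\phi\|_2^2$.*

*Proof.* The $\nu$th Fourier coefficient of $F_a\phi$ is that of $\kappa$ multiplied by

$$S_\nu=\sum_w\phi(w)\,e(-\nu a^Tw/q).$$

For $|\nu|>R^2$ and a nonzero integer $d$, direct integration gives

$$|\mathbb E\,e(\nu a_id/q)|\le\frac{R}{\pi|\nu d|}\le\frac1{\pi R}.$$

The Hermitian matrix with entries $\mathbb E\,e(\nu a^T(w-w')/q)$ therefore has absolute row sums at most $(1+M/(\pi R))^j\le e^{1/\pi}<2$. Hence $\mathbb E|S_\nu|^2\le2\|\phi\|_2^2$. The claim follows from Parseval's identity and $\|\kappa\|_2=1$. $\square$

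We combine the two estimates one coordinate at a time.

**Lemma 3.6.** *Every $\phi:\Omega_k\to\mathbb R_+$ satisfies $\mathbb E\|\Delta_a\phi\|_2^2\le36R^2\|\phi\|_2^2$.*

*Proof.* Let $N_j$ be the least constant such that $(\mathbb E\|\Delta_a\phi\|_2^2)^{1/2}\le N_j\|\phi\|_2$ for all $\phi:\Omega_j\to\mathbb R_+$. Clearly $N_0\le1$.

Let $1\le j\le k$, write $a=(a',a_j)$, and put $\phi_y=\phi(\cdot,y)$ for $y=0,\dots,M-1$. Since $F_a\phi(b)=\sum_yF_{a'}\phi_y(b-a_jy)$, we have

$$\Delta_a\phi(b)\le\sum_y\Delta_{a'}\phi_y(b-a_jy). \tag{3}$$

Split $F_{a'}\phi_y=T_y+h_y$, where $T_y$ contains the frequencies $|\nu|\le R^2$. Let $B_y$ be the set where $|T_y(b+1)|>2|T_y(b)|$. By Lemma 3.4, its measure is at most $64R^4=L/R$. Outside $B_y$, the nonnegativity of $F_{a'}\phi_y$ gives

$$F_{a'}\phi_y(b+1)\le2|T_y(b)|+|h_y(b+1)|\le2F_{a'}\phi_y(b)+2|h_y(b)|+|h_y(b+1)| .$$

Thus $\Delta_{a'}\phi_y\le U_y+V_y$, where

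$$U_y=\mathbf 1_{B_y}\,\Delta_{a'}\phi_y,\qquad V_y(b)=2|h_y(b)|+|h_y(b+1)| .$$

These functions do not depend on $a_j$.

By the triangle inequality and Lemma 3.5,

$$\Big(\mathbb E\Big\|\sum_yV_y(\cdot-a_jy)\Big\|_2^2\Big)^{1/2}\le3\sqrt2\sum_y\|\phi_y\|_2\le3\sqrt{2M}\,\|\phi\|_2. \tag{4}$$

Now fix $a'$. For $y\ne y'$, the shift $a_j(y-y')$ is uniform on an interval of length between $L$ and $q$. Its density on $\mathbb T$ is at most $1/L$. The expected inner product of $U_y(\cdot-a_jy)$ and $U_{y'}(\cdot-a_jy')$ is therefore at most $\|U_y\|_1\|U_{y'}\|_1/L$. Since $\|U_y\|_1^2\le(L/R)\|U_y\|_2^2$ and $M/R=1/k$,

$$\mathbb E_{a_j}\Big\|\sum_yU_y(\cdot-a_jy)\Big\|_2^2\le\sum_y\|U_y\|_2^2+\frac1L\Big(\sum_y\|U_y\|_1\Big)^2\le\Big(1+\frac1k\Big)\sum_y\|U_y\|_2^2. \tag{5}$$

The expectation of $\sum_y\|U_y\|_2^2$ over $a'$ is at most $N_{j-1}^2\|\phi\|_2^2$. Combining (3), (4) and (5) gives

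$$N_j\le(1+1/k)^{1/2}N_{j-1}+3\sqrt{2M}.$$

Hence $N_k\le\sqrt e\,(1+3k\sqrt{2M})\le\sqrt e\,(1+3R)\le6R$. $\square$

**Lemma 3.7.** *Let $\phi_1,\dots,\phi_r:\Omega_k\to\mathbb R_+$. Suppose that, for all $a\in[0,L]^k$ and $b\in J$, some nonnegative combination $f$ of these functions satisfies $|f(w)-(a^Tw-b)^2|\le\frac14$ on $\Omega_k$. Then $r\ge M^k/q^7$.*

*Proof.* We discard zero functions and assume that $\|\phi_l\|_2=1$ for all $l$. Put $t_w=a^Tw-b$ and $\psi(t)=\kappa(t-1)-2\kappa(t)$. Since $0\le a^Tw\le q-kL$, we have $|t_w|\le q-1$.

Fix $(a,b)$, and let $f=\sum_l\lambda_l\phi_l$ be as in the statement. All terms are nonnegative, so $\sum_l\lambda_l^2\le\|f\|_2^2\le M^kq^4$. It follows that

$$\sum_w\Big(t_w^2\psi(t_w)-\tfrac14|\psi(t_w)|\Big)\le\sum_wf(w)\psi(t_w)\le\sum_l\lambda_l\,\Delta_a\phi_l(b)\le M^{k/2}q^2\Big(\sum_l\Delta_a\phi_l(b)^2\Big)^{1/2}.$$

The first and last expressions do not involve $f$. We integrate them over $b\in J$ and average over $a$.

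For each $w$, the variable $t_w$ runs through an interval of length $q$ that contains $[-\frac12,\frac32]$. On this interval, $\int t^2\psi=\frac{11}{12}$ and $\int|\psi|=3$. The left side thus gives $M^k/6$. By the Cauchy–Schwarz inequality and Lemma 3.6, the right side gives at most $6R\,M^{k/2}q^{5/2}\sqrt r$. Hence

$$r\ge\frac{M^k}{(36R)^2q^5}\ge\frac{M^k}{q^7}.\qquad\square$$

### 3.4 The Lower Bound

It remains to pass from a polyhedron to a factorization, following Yannakakis (1991).

**Theorem 3.8.** *In Example 1, every lifted outer approximation of $C$ whose projection contains no 0/1 point has size at least $2^m/q^7$.*

*Consequently, for every $n\ge8$, there is an explicit real-analytic convex function $g:\mathbb R^n\to\mathbb R$, with $g\ge\frac12$ on $\mathbb Z^n$, that has the following property. Every lifted outer approximation of $\{p\in[-1,2]^n:g(p)\le0\}$ whose projection misses $\{0,1\}^n$ has size at least $2^{n-O(n^{2/3})}$.*

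*Proof.* Let $\sigma_1,\dots,\sigma_r$ be the slacks of the inequalities of $Q$. Let $v\in\{0,1\}^m$. The system defining $Q$ has no solution with $p=[v,0]$. By Farkas' lemma, there are multipliers $\mu_l(v)\ge0$ and an affine function $\ell_v$ of $p$ alone such that

$$\ell_v([v,0])<0,\qquad\ell_v(p)=\sum_l\mu_l(v)\,\sigma_l(p,y)\quad\forall(p,y)\in Q .$$

In particular, $\ell_v$ is nonnegative on $C$ and nonconstant. We scale $\ell_v$ and its multipliers as in Lemma 3.3, and define $\phi_l(w(v))=\mu_l(v)$.

Each point $p_{a,b}$ has a lift $(p_{a,b},y)\in Q$. The function $\sum_l\sigma_l(p_{a,b},y)\,\phi_l$ is a nonnegative combination of the $\phi_l$, and it is within $\frac18$ of $(a^Tw-b)^2$ on $\Omega_k$. Lemma 3.7 gives $r\ge M^k/q^7=2^m/q^7$.

For the second statement, take

$$k=\lfloor n^{1/3}\rfloor,\qquad\beta=\Big\lfloor\Big(n-\tbinom{k+2}2\Big)\Big/k\Big\rfloor\ge1 .$$

Fewer than $k$ variables are left over, and we add their squares to $g$. Fixing them to zero in $Q$ adds only equations, so the first statement applies. Finally, $m=n-O(n^{2/3})$ and $\log_2q=6(1+\beta+\log_2k)=O(n^{2/3})$. $\square$

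Thus outer approximation needs $2^{n-O(n^{2/3})}$ linearization points on every convex extended formulation of $C$ with continuous auxiliary variables and polynomially many constraints. By Proposition 2.1(i), no instance of (P) needs a certificate larger than $2^n$.

A stopping tolerance does not remove the difficulty. Consider minimizing the positive function $g+1/q$ over the integer points of the box in Example 1. The optimal value is at least $1$. Take a lifted outer approximation of the epigraph with size less than $2^m/q^7-1$, and add the inequality that bounds the objective by $1/q$. By Theorem 3.8, an integer point remains. The master problem therefore has value at most $1/q$.

## 4 Separable constraints

We now return to the class for which Hijazi et al. proposed their extended formulation. We tilt the ball slightly, and independently, at each vertex of the cube. We then count parameters, as Fiorini et al. (2012) did for generic polygons.

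We use three facts on semialgebraic sets (Bochnak et al., 1998, Section 2.8). Semialgebraic maps do not increase dimension, injective ones preserve it, and taking the closure preserves it.

**Theorem 4.1.** *For every $n\ge2$, there is a smooth convex separable function $g$ with $n$ terms, positive on $\mathbb Z^n$, that has the following property. Every lifted outer approximation of $\{p\in[-1,2]^n:g(p)\le0\}$ whose projection misses $\{0,1\}^n$ has size at least $\lfloor2^{n/2}\rfloor-n$.*

*Proof.* Let $\alpha=(1,2,\dots,2^{n-1})$. Let $\omega$ be a smooth function supported in $(-\frac12,\frac12)$, with $\omega(0)=0$ and $\omega'(0)=1$. For $\theta=(\theta_v)_{v\in\{0,1\}^n}$, define

$$u_\theta(t)=\sum_v\theta_v\,\omega(t-\alpha^Tv),\qquad g_\theta(p)=\|p-\rho\|^2-\frac n4+u_\theta(\alpha^Tp).$$

Let $\Theta$ be an open cube around $0$ on which $|u_\theta''|\le\|\alpha\|^{-2}$. Expand $\|p-\rho\|^2$ in an orthonormal basis whose first vector is $\alpha/\|\alpha\|$, and add $u_\theta$ to the first square. This shows that $g_\theta$ is convex separable with $n$ terms for $\theta\in\Theta$.

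Since $u_\theta$ vanishes on $\mathbb Z$, we have $g_\theta\ge0$ on $\mathbb Z^n$, with equality on $\{0,1\}^n$. At a vertex $v$, the gradient is $2(v-\rho)+\theta_v\alpha$. Let $\nu(\theta)$ be the list of these $2^n$ gradients, each scaled to unit length. The vectors $v-\rho$ and $\alpha$ are linearly independent, so $\nu$ is an injective semialgebraic map. Hence $\nu(\Theta)$ has dimension $2^n$.

Let $r=\lfloor2^{n/2}\rfloor-n-1$. If $r<0$, the function $g_0+\frac14$ will do, so assume that $r\ge0$. Using the slacks as variables, the projection of any polyhedron of size at most $r$ can be written as

$$P=\{p:\exists\sigma\in\mathbb R^r_+,\ Ep+F\sigma=h\}$$

with $n+r$ equations. This description has $(n+r)(n+r+1)<2^n$ parameters.

When $P$ is nonempty and misses $\{0,1\}^n$, let $d_v(P)$ be the unit vector pointing to $v$ from the nearest point of $P$. It satisfies $d_v(P)^T(p-v)\le0$ on $P$. By quantifier elimination, the list $(d_v(P))_v$ is a semialgebraic function of the parameters. The closure $\Sigma$ of its image therefore has dimension less than $2^n$. We choose $\theta\in\Theta$ with $\nu(\theta)\notin\Sigma$.

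We claim that $g=g_\theta+\varepsilon$ has the required property for some $\varepsilon>0$. Otherwise, there are numbers $\varepsilon_i\downarrow0$ and sets $P_i$ as above, with $P_i$ containing $\{p\in[-1,2]^n:g_\theta(p)\le-\varepsilon_i\}$. After passing to a subsequence, $d_v(P_i)$ converges to a unit vector $d_v$ for every $v$.

Let $\xi$ satisfy $\nabla g_\theta(v)^T\xi<0$. For a small fixed $\delta>0$, the point $v+\delta\xi$ lies in the box and $g_\theta$ is negative there. It thus belongs to $P_i$ for all large $i$, and so $d_v^T\xi\le0$. Since this holds for every such $\xi$, the vector $d_v$ is the unit gradient at $v$. Hence $\nu(\theta)\in\Sigma$, a contradiction. $\square$

The exponent of Theorem 3.8 cannot be reached with polynomially many separable terms. This follows from the theorem of Shitov (2020) that every convex $N$-gon is a projection of a polytope with $O(N^{2/3})$ facets.

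**Proposition 4.2.** *If (P) is infeasible and $g$ is convex separable with $s$ differentiable terms, there is a certificate of size $O(s\,2^{2n/3})$.*

*Proof.* Take the at most $2^n$ linearization points of Proposition 2.1(i), and introduce a variable $y_j$ for each term. Bound $y_j$ from below by the tangents of its term at these points. Together with bounds on $y_j$ and on the argument of the term, this defines a polygon with at most $2^n+4$ edges. Replace each polygon by Shitov's extension, and add $\sum_jy_j\le0$ and $p\in X$. The resulting system is a lifted outer approximation that implies all the selected linearizations of $g$. $\square$

## 5 Extension to second-order cone approximations

One may try to strengthen the master problem with convex quadratic or second-order cone constraints. With auxiliary variables, a second-order cone constraint of dimension $d$ can be written as at most $d$ semidefinite constraints of order two (Ben-Tal and Nemirovski, 2001b). We therefore define a *conic outer approximation of size $r$* as a set $Q$ whose projection contains $C$ and that is described by equations and by $r$ constraints $\sigma_l(p,y)\succeq0$. Here each $\sigma_l$ is affine, with values in the symmetric $2\times2$ matrices.

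The proof below combines the factorization argument of Gouveia et al. (2013) with a result of Ben-Tal and Nemirovski (2001b): the regular $2^t$-gon is a projection of a polyhedron with $O(t)$ inequalities.

**Theorem 5.1.** *For the functions $g$ of Theorem 3.8, every conic outer approximation of $C$ whose projection misses $\{0,1\}^n$ has size at least $2^{n-O(n^{2/3})}$.*

*Proof.* As before, we fix the leftover variables to zero. The projection of $Q$ is convex. For each $v\in\{0,1\}^m$, there is thus a nonconstant affine function $\ell_v$ that is nonnegative on this projection and nonpositive at $[v,0]$. We scale it as in Lemma 3.3.

Let $K_l$ be the smallest face of the semidefinite cone that contains $\sigma_l(Q)$. It is the whole cone, a ray or $\{0\}$, so it is self-dual in its span. At a relative interior point of $Q$, each $\sigma_l$ lies in the relative interior of $K_l$. For a strictly feasible conic program with finite value, the dual attains that value (Ben-Tal and Nemirovski, 2001a). Applied within the spans of the $K_l$, this gives

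$$\ell_v(p)=\gamma(v)+\sum_l\langle U_l(v),\sigma_l(p,y)\rangle\qquad\forall(p,y)\in Q,$$

with $\gamma(v)\ge0$ and $U_l(v)\succeq0$.

Let $S_l=\sum_vU_l(v)$ and $U'_l(v)=S_l^{-1/2}U_l(v)S_l^{-1/2}$, where the inverse is taken on the range of $S_l$. Then $0\preceq U_l'(v)\preceq I$. Given $(a,b)$, choose a lift $(p_{a,b},y)\in Q$ and put $V_l=S_l^{1/2}\sigma_l(p_{a,b},y)S_l^{1/2}$. We obtain

$$\ell_v(p_{a,b})=\gamma(v)+\sum_l\langle U'_l(v),V_l\rangle,\qquad\sum_l\operatorname{tr}V_l\le\sum_v\ell_v(p_{a,b})\le2^mq^2. \tag{6}$$

Let $t=\lceil m+4+2\log_2q\rceil=O(n)$. The semidefinite $2\times2$ matrices of trace one form a disk centered at $I/2$. Let $\Pi$ be the cone over a regular $2^t$-gon inscribed in this disk. Since $\cos(\pi/2^t)\ge1/(1+2^{1-t})$, the matrix $\tilde V_l=V_l+2^{-t}(\operatorname{tr}V_l)I$ belongs to $\Pi$. Replacing every $V_l$ by $\tilde V_l$ changes the expression for $\ell_v(p_{a,b})$ in (6) by at most $2^{1-t}2^mq^2\le\frac18$.

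Each inequality $\langle U'_l(v),\cdot\rangle\ge0$ is valid for the polygon. By linear programming duality, its slack is a nonnegative combination of the constant $1$ and of the $O(t)$ slacks of the extension. Hence $v\mapsto\langle U'_l(v),\tilde V_l\rangle$ is a nonnegative combination of $O(t)$ nonnegative functions of $v$ that do not depend on $(a,b)$.

Together with $\gamma$, these $O(rt)$ functions generate every square $(a^Tw-b)^2$ to within $\frac14$. By Lemma 3.7, $1+O(rn)\ge2^m/q^7$. $\square$

## 6 Conclusion

The exponential behavior found by Hijazi et al. persists, on suitable instances, in every lifting of the continuous relaxation. For problem (P), the worst-case size of a smallest certificate lies between $2^{n-O(n^{2/3})}$ and $2^n$, with linear or with second-order cone constraints. For separable constraints with $n$ terms, the worst-case size of a smallest polyhedral certificate lies between $\lfloor2^{n/2}\rfloor-n$ and $O(n2^{2n/3})$. We do not know whether the term $n^{2/3}$ can be removed. It would also be interesting to know whether a convex polynomial of fixed degree can force exponential certificates.
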